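# Rightmost Expansion Is Nearly Optimal on Every Hereditary Class of Ordered Trees, under a Max-SAT Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask for which kinds of semi-structured data an optimal tree pattern can be found without enumerating patterns. A class of labeled ordered trees is *hereditary* if it is closed under taking subtrees. Let p(n,k) be the largest number of distinct patterns of size at most k in a member with at most n nodes. Rightmost expansion finds an optimal pattern in time p(n,k) times a polynomial. We prove unconditionally that the subtrees of *any* n-node tree with P patterns encode arbitrary constraint satisfaction problems with P^{1−ε}/n^{O(1)} assignments, for all impurity functions at once. Suppose that Max-SAT with polynomially many clauses of unbounded width essentially requires exhaustive search, even with advice and at all large input lengths. Then on no hereditary class can an exact algorithm improve the factor p(n,k) beyond p(n,k)^{1−ε}/n^{O(log log n)}. Under non-uniform forms of FPT ≠ W[1], we also determine exactly which hereditary classes admit polynomial-time algorithms and which admit fixed-parameter algorithms.

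## 1 Introduction

Collections of XML and HTML documents are usually mined by generating their substructures one after another and evaluating each of them. The number of substructures can be enormous. Real documents, however, are far from arbitrary. They are shallow, or use few tags, or obey rules on which tags may be nested. One would like to know which restrictions of this kind allow an algorithm to avoid the enumeration.

### Ordered Trees

Following Abe, Kawasoe, Asai, Arimura and Arikawa [1], we take both documents and patterns to be labeled ordered trees. A pattern matches a document if it is a copy of a connected part of it. Siblings in the pattern keep their order but need not be adjacent in the document. Itemsets, subsequences and substrings are special cases.

A kind of data is described by a class of trees. Since parts of a semi-structured document may be missing, we consider *hereditary* classes, in which every connected part of a member is again a member. Any combination of bounds on depth, branching and alphabet defines such a class, and so does any list of forbidden patterns.

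### Optimized Pattern Discovery

Each document is marked positive or negative. A pattern splits the collection into matched and unmatched documents. The goal is a pattern of size at most k whose split has the least impurity, measured for instance by classification error, entropy or the Gini index.

The algorithm OPTT of [1] solves this problem by rightmost expansion [3, 20] and convex pruning [13]. It is shown in [1] that OPTT takes linear time when pattern size and branching are bounded. It is also shown that maximum agreement is hard to approximate when pattern size and alphabet are unbounded. These results leave open whether OPTT can be substantially improved on a given class.

### Main Results

Let p(n,k) be the largest number of distinct patterns of size at most k in a document of the class with at most n nodes. OPTT runs in time p(n,k)·N^{O(1)} on inputs of total size N. We show that this count governs the complexity of the problem itself.

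1. **Every tree with many patterns is hard** (Theorem 1, unconditional). Let D be any tree with n nodes and P patterns of size at most k. Maximum constraint satisfaction with P^{1−ε}/n^{O(1)} assignments reduces to optimized pattern discovery on subtrees of D. The reduction uses a polynomial-size table computed once from D and k.

2. **The exponent is 1 on every hereditary class** (Theorem 2). Under a Max-SAT hypothesis, an exact algorithm with time t(n,k)·N^{O(1)} must have t(n,k) ≥ p(n,k)^{1−ε}/n^{O(log log n)}. For arbitrary classes we assume the hypothesis against algorithms with advice and at all large input lengths. For explicit families its ordinary form suffices (Theorem 3).

3. **A classification of the tractable classes** (Theorems 4 and 5). Under non-uniform FPT ≠ W[1], the problem is fixed-parameter tractable in k on a hereditary class if and only if p(n,k) ≤ f(k)·n^{O(1)}. Under the almost-everywhere form of that assumption, it is polynomial with no size bound if and only if each document has polynomially many patterns.

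The main obstacle is that we cannot design gadgets. The tree D is given, its labels may repeat in any way, and we may only delete nodes. We overcome this with a *pinning lemma*. It says that one of only n³ prunings of D forces any prescribed node of any matching pattern to a single position.

Section 2 gives the definitions, Section 3 the reduction, and Section 4 the lower bounds. Section 5 concludes.

### Related Works

The hardness proof in [1] starts from Boolean conjunctions. Feldman [7] later obtained the optimal factor 2−ε for conjunctions. Neumann and Miettinen [14] gave reductions between maximal pattern mining problems. Komoto, Kurita and Ono [10] studied the enumeration of closed and maximal frequent trees of small height. All of these results concern particular classes of data.

Pătraşcu and Williams [16] and Cygan *et al.* [6] gave reductions from satisfiability to dominating set and hitting set that nearly preserve the size of the search space. We borrow their grouping of Boolean variables into blocks. Their reductions are free to build the host structure, whereas ours must work inside a given one.

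Lower bounds valid for every class are known for homomorphism problems, by work of Grohe [9] and Marx [11]. They are the model for our question, although they do not determine the constant in the exponent. We know of no earlier result of this type for optimized pattern discovery.

Subexponential algorithms for satisfiability of bounded width were announced in 2026 (see [12]). We therefore use neither the Exponential Time Hypothesis nor its bounded-width strong form. Alman *et al.* [2] beat exhaustive search for Max-SAT of each fixed width, with a saving that depends on the width. To our knowledge, these results leave the hypotheses of Section 2.3 open.

## 2 Preliminaries

### 2.1 Labeled Ordered Trees

All trees are finite, rooted, ordered and node-labeled. The size |T| is the number of nodes. The root has depth 1, and x < y means that x precedes y in preorder. Labels are only compared for equality, and we assume that those of an n-node tree take O(log n) bits each. Logarithms are binary.

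A *matching* of T into D is a one-to-one map of nodes that preserves labels, the parent relation and the order of siblings. It also preserves preorder. If a matching exists, T *matches* D. A matching is *rooted* if it sends root to root, and then it also preserves depth. The empty pattern matches every tree.

A *subtree* of D is a nonempty connected set of nodes, with the inherited order and labels. A *top* is a subtree that contains the root. We write D_x for the subtree formed by x and all its descendants. For a non-root node x, the top obtained by removing D_x is denoted by D − x.

Let P_k(D) be the number of non-isomorphic nonempty trees of size at most k that match D. A nonempty class 𝒟 is *hereditary* if it contains all subtrees of its members. We put

p(n,k) = max { P_k(D) : D ∈ 𝒟, |D| ≤ n }.

### 2.2 Optimized Pattern Discovery

An *impurity function* is a concave function ψ on [0,1] with ψ(0) = ψ(1) = 0 and a positive maximum at 1/2. We scale it so that ψ(1/2) = 1. A set of x positive and y negative documents has weighted impurity

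g(x,y) = (x+y)·ψ(x/(x+y)), with g(0,0) = 0.

A *collection* is a list of documents, with repetitions allowed, in which each entry is marked positive or negative. Suppose that T matches M₁ of the N₁ positive entries and M₀ of the N₀ negative entries. Then

Obj(T) = g(M₁, M₀) + g(N₁−M₁, N₀−M₀).

> **OPT(𝒟, ψ)**
> **Given:** A collection of documents from 𝒟 and a size bound k.
> **Problem:** Find a pattern of size at most k that minimizes Obj.

We write N for the total size of the collection and n for an upper bound on the size of one document. Taking k = n amounts to having no size bound.

**Proposition 1** ([1, 3]). *OPT(𝒟, ψ) can be solved in time p(n,k)·N^{O(1)} and polynomial space, counting a comparison of two objective values as one step.*

*Proof.* Run the depth-first version of OPTT on the labels of the input, and discard patterns that do not occur. Such patterns have the same value as the empty pattern. At most N·p(n,k) nonempty patterns remain. Each is generated once and is evaluated and expanded in polynomial time. □

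### 2.3 Complexity Assumptions

A *CSP* consists of v variables over a domain [d] = {1,…,d} and m ≥ 1 constraints. A constraint is a nonempty set of variables together with a list of permitted value tuples. The *arity* of the CSP is the largest size of such a set. Its *optimum* is the largest number of constraints satisfied by one assignment. Max-SAT asks for the optimum of a CNF formula.

**Hypothesis A.** For every δ > 0 there is e such that no algorithm solves Max-SAT, for ν variables and at most ν^e clauses of arbitrary width, in time O(2^{(1−δ)ν}).

This follows from the same statement for satisfiability, often called CNF-SETH. The *robust form* of Hypothesis A also excludes algorithms that receive 2^{o(ν)} bits of advice for each ν and work only for infinitely many ν.

**Hypothesis B.** There is no c such that, for every v, the existence of a v-clique in a q-vertex graph is decided by circuits of size O_v(q^c).

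This is FPT ≠ W[1] in non-uniform form. Its *robust form* also excludes circuits that exist, for each v, only for infinitely many q.

We need the robust forms because an arbitrary hereditary class may be undecidable, and may contain complicated trees only at widely separated sizes.

## 3 Encoding Constraints in an Arbitrary Tree

This section proves the following theorem, which needs no hypothesis.

**Theorem 1.** *For every 0 < ε < 1 there are positive integers b and c₀ with the following property. Let n ≥ 2, let D be a tree with at most n nodes, let k ≥ 1, and put P = P_k(D). In time O((nP)^{c₀}) one can compute a table of size O(n^{c₀}) and an integer v ≥ 0 with*

n^{bv} ≤ P and n^{b(v+1)} ≥ P^{1−ε}. (1)

*Given the table and a CSP with v variables, domain size n^b, m constraints and arity at most w, one can construct a collection of subtrees of D in time O((mn^w)^{c₀}). For every impurity function and every size bound k′ ≥ k, any optimal pattern for this collection yields an optimal assignment within the same time.*

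Throughout the section we use the parameters

a = max(8, ⌈7/ε⌉), b = a² − 2a, K = n^{a²}, d = n^b.

Fig. 1 outlines the construction. Steps 1–3 compute the table.

> **Algorithm Encode**
> 1. Find K^r patterns that are formed by r independent choices among K blocks (Section 3.1).
> 2. Prune D so that, for many of these patterns, the block boundaries have forced positions (Section 3.2).
> 3. Translate blocks into values so that the surviving patterns represent all assignments (Section 3.3).
> 4. Build documents that test the constraints and documents that reject malformed patterns (Section 3.4).
> 5. Choose multiplicities that work for all impurity functions (Section 3.5).

**Fig. 1.** The reduction from constraint satisfaction

*Example 1.* Let D be a root whose children are labeled A, B, A, B. A pattern with two children can take the first from the left half of D and the second from the right half. To test whether the first child is B, one might delete the first A. But the pattern with children A, B still matches, by sliding into the right half. Step 2 prevents such sliding.

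### 3.1 Cutting Patterns into Blocks

For a tree B, draw an arc x → y whenever x < y and the parent of y is x or an ancestor of x. An arc is one step of rightmost expansion.

The walks that start at the root are exactly the preorder listings of the tops of B. Indeed, each initial part of such a walk is closed under parents, by induction. Conversely, in the preorder listing of a top, the parent of each non-root node lies on the path from the root to the preceding node.

The *word* of a walk x₀ → x₁ → … → x_ℓ is the sequence of pairs (depth, label) of x₁,…,x_ℓ. The *code* of a tree is the word of its full preorder listing. A tree is determined by its root label and its code. Thus, if the root labels agree, rooted matchings of T into B correspond to walks from the root whose word is the code of T. In particular, the possible images of any node of T can be computed in polynomial time.

The next lemma cuts walks at fixed nodes, as is customary in lower bounds for branching programs [4].

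**Lemma 1.** *Let |D| ≤ n and let K ≥ 2 be any integer. There are a node u, an integer 0 ≤ r < n, nodes y₀ = u, y₁,…,y_r of D_u, and sets O₁,…,O_r of K words each, such that:*

1. *The words in O_i have a common length ℓ_i ≥ 1, and each is the word of a walk in D_u from y_{i−1} to y_i.*
2. *1 + ℓ₁ + … + ℓ_r ≤ k.*
3. *P_k(D) ≤ (n³K)^{r+1}.*

*Proof.* Choose u so that at least P_k(D)/n patterns of size at most k have a rooted matching into D_u. We work in D_u. Let Λ(x,j) be the number of distinct words of walks from x of length at most j, including the empty word. Then Λ(u,k−1) ≥ P_k(D)/n.

Fix x and j. For ℓ ≤ j, call a pair (ℓ,y) *large* if walks of length ℓ from x to y have at least K distinct words. The pair (0,x) is not large. Fix one walk for each word counted by Λ(x,j). All walks have length less than n.

At most n²K of these words have a walk that meets no large pair. Every other walk has a first large pair (ℓ,y), preceded by a pair (ℓ−1,y′) that is not large. For a given triple (ℓ,y′,y), there are fewer than K possibilities for the first ℓ−1 letters. The next letter is determined by y, and there are at most Λ(y,j−ℓ) continuations. There are at most (n−1)n² triples.

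Consequently, if there is no large pair, then Λ(x,j) ≤ n²K. Otherwise a large pair that maximizes Λ(y,j−ℓ) satisfies

Λ(x,j) ≤ n³K·Λ(y,j−ℓ).

Start from (x,j) = (u,k−1). As long as a large pair exists, take such a maximizing pair, record K of its words as the next set O_i, and continue from (y,j−ℓ). The nodes increase in preorder, so the process stops after r < n rounds. Then P_k(D)/n ≤ (n³K)^r·n²K. □

We identify a tuple (ω₁,…,ω_r) ∈ O₁×…×O_r with the pattern whose root has the label of u and whose code is ω₁…ω_r. We call ω_i its *i-th block*. These K^r patterns are distinct, have size at most k, and have rooted matchings into D_u. In particular K^r ≤ P.

### 3.2 Pinning Occurrences

**Lemma 2 (Pinning).** *For every tree B there is a list of at most |B|³ pairs (B′,z), where B′ is a top of B and z is a node of B′, with the following property. Let T have a rooted matching into B, and let x be a node of T. Then for some pair on the list, T has a rooted matching into B′, and every such matching sends x to z.*

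*Proof.* We use induction on |B|. For a child c of the root, let H(c) be the left-to-right sequence of those children c′ with |B_{c′}| ≥ |B_c|. It contains c, and

|H(c)|·|B_c| ≤ |B| − 1.

The list contains (B, root). It also contains one pair for each choice of

- a child c of the root,
- a contiguous segment J of H(c) that contains c, and
- a pair (B″,z) on the list for B_c.

This pair is (B′,z), where B′ arises from B by removing B_{c′} for all c′ ∈ J∖{c} and replacing B_c with B″. The length of the list is at most

1 + Σ_c |H(c)|²·|B_c|³ ≤ 1 + (|B|−1)²·Σ_c |B_c| = 1 + (|B|−1)³ ≤ |B|³.

If x is the root of T, the first pair works. Otherwise, let y be the child of the root of T with x ∈ T_y. Let C be the set of images of y under all rooted matchings into B. Let c₁ and c₂ be the leftmost and rightmost members of C, and choose c ∈ C with |B_c| smallest. Then C ⊆ H(c). Let J be the segment of H(c) from c₁ to c₂, so that C ⊆ J. Let (B″,z) be the pair that induction provides for T_y and x in B_c.

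The pattern T still has a rooted matching into the resulting tree B′. Map the subtrees of the elder siblings of y as in a matching that sends y to c₁. Map those of the younger siblings as in a matching that sends y to c₂. They use only children to the left of c₁ or to the right of c₂, whose subtrees are intact. Finally, map T_y into B″.

Every rooted matching into B′ is also one into B, so it sends y into C. The only member of C that remains is c. Hence it restricts to a rooted matching of T_y into B″, and sends x to z. □

Choosing the smallest subtree makes the costs telescope along a path, as in the counting of light edges [19]. This is why the bound does not depend on the depth.

**Lemma 3.** *Suppose that r ≥ 1 in Lemma 1. There are a top B of D_u, nodes z₀ = u < z₁ < … < z_r of B, and a set 𝓕 ⊆ O₁×…×O_r with |𝓕| ≥ K^r/n^{4r}, such that every T ∈ 𝓕 matches B. Moreover, every matching of T into B is rooted and sends the last node of the i-th block to z_i, for all i.*

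*Proof.* Take a pattern T in the product, and let h be its largest depth. Remove from D_u all nodes of depth greater than h. The pattern still matches, and now all its matchings are rooted. Apply Lemma 2 successively to the last nodes of the r blocks. A later pruning only removes matchings, so earlier positions remain forced.

The outcome (B,z₁,…,z_r) is determined by h and by r positions in lists of length at most n³. There are thus at most n^{3r+1} ≤ n^{4r} outcomes. Let 𝓕 consist of the patterns with the most frequent outcome. □

### 3.3 Representing Assignments

The set 𝓕 need not be a product. We show that most of its coordinates can nevertheless serve as independent variables. The first half of the argument adapts Pajor's proof of the Sauer–Shelah lemma [15].

**Lemma 4.** *There are a set I ⊆ {1,…,r} with |I| ≥ (1−5/a)r and maps η_i : O_i → [d] for i ∈ I, such that every α ∈ [d]^I equals (η_i(ω_i))_{i∈I} for some (ω₁,…,ω_r) ∈ 𝓕.*

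*Proof.* Put L = K/n^a. Call a set I of coordinates *free* in a family if the family has a nonempty subfamily 𝓖 with the following property: for each i ∈ I, every prefix (ω₁,…,ω_{i−1}) that appears in 𝓖 is continued in 𝓖 by at least L different blocks ω_i. We claim that every nonempty family 𝓕 of r-tuples, with K possible entries per coordinate, satisfies

|𝓕| ≤ Σ_{I free in 𝓕} K^{|I|} L^{r−|I|}. (2)

This is clear for r = 0. For r > 0, split 𝓕 by its first block and apply induction to the nonempty parts. Suppose that I ⊆ {2,…,r} is free in exactly j ≥ 1 parts. It contributes jK^{|I|}L^{r−1−|I|} to the resulting bound.

- If j ≥ L, then I ∪ {1} is free in 𝓕. Its term in (2) covers the contribution, since j ≤ K.
- If j < L, then I is free in 𝓕, and its own term covers the contribution.

Different sets I use different terms, so (2) follows.

By (2) and Lemma 3, some free set I satisfies

K^r n^{−4r} ≤ 2^r K^r n^{−a(r−|I|)}.

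Since n ≥ 2, this gives r − |I| ≤ 5r/a. Fix a subfamily 𝓖 for this I.

Choose all values η_i(ω) independently and uniformly. A set of at least L continuations misses a given value with probability at most exp(−L/d) = exp(−n^a). There are at most K^r prefixes and d ≤ K values. Since r < n, the expected number of misses is at most

K^n·exp(−n^a) = exp(a²n ln n − n^a) < 1.

Here we used n^{a−2} ≥ 2^{a−2} ≥ a². So the maps can be chosen such that every set of continuations at a coordinate in I maps onto [d]. Given α, choose the blocks of a member of 𝓖 from left to right, taking η_i(ω_i) = α_i whenever i ∈ I. □

### 3.4 Tests and Guards

Let O′_i be the set of i-th blocks of members of 𝓕, and let

R_i = { y ∈ B : z_{i−1} < y ≤ z_i }.

For every ω ∈ O′_i, fix a walk in B from z_{i−1} to z_i with word ω. Let U(i,ω) ⊆ R_i be its set of nodes other than z_{i−1}. This set has ℓ_i elements.

For a set J of coordinates and a tuple τ ∈ ∏_{i∈J} O′_i, let B[τ] be obtained from B by replacing R_i with U(i,τ_i) for each i ∈ J. In the preorder listing of B, this replaces some segments by other walks with the same ends. Hence B[τ] is a top of B. For a single coordinate we write B[i:ω].

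Now take a CSP whose variables are indexed by I. For each constraint, with variable set J, we create the *test* B[τ] for every τ such that (η_i(τ_i))_{i∈J} is permitted. We also create three kinds of *guards*:

- (G1) B_c, for every child c of the root;
- (G2) B − z_i, for 1 ≤ i ≤ r;
- (G3) B[i:ω] − y, for 1 ≤ i ≤ r, ω ∈ O′_i and y ∈ U(i,ω).

There are m₁ ≤ mK^w tests and m₀ ≤ 3nK guards. A pattern is *admissible* if it matches B and matches no guard.

**Lemma 5.** *If an assignment satisfies s constraints, then some admissible pattern of size at most k matches at least s tests.*

*Proof.* Take T ∈ 𝓕 that represents the assignment, by Lemma 4. By Lemma 3, T matches B and no guard of kind (G1) or (G2). Every matching into B sends the ℓ_i nodes of the i-th block into R_i. A guard of kind (G3) keeps fewer than ℓ_i nodes of R_i, so T does not match it.

For a satisfied constraint, let τ be the tuple of blocks of T on its variables. Then B[τ] is a test of that constraint. Take a walk that represents a matching of T into B. Replace its segment from z_{i−1} to z_i by the fixed walk for τ_i, for each variable i of the constraint. The word is unchanged, and the new walk lies in B[τ]. □

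The converse must cover all patterns, including those outside 𝓕. It rests on the following property of ordered matching.

**Lemma 6.** *Suppose that every matching of T into B is rooted and has the node z in its image. Then all these matchings send the same node of T to z.*

*Proof.* We use induction on the depth of z. The claim is clear for the root. Otherwise the parent z′ of z also lies in every image, so it always has the same preimage x′.

Suppose that φ₁(x₁) = z = φ₂(x₂) for two matchings, with x₁ ≠ x₂. Both nodes are children of x′, and we may assume that x₁ is the elder. Use φ₁ on the subtrees of x₂ and of its younger siblings, and use φ₂ everywhere else. The elder siblings of x₂ go to children of z′ to the left of z. The node x₂ and its younger siblings go to children of z′ to the right of z. We obtain a matching that avoids z, a contradiction. □

**Lemma 7.** *From an admissible pattern T that matches s tests, one can compute in polynomial time an assignment that satisfies at least s constraints.*

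*Proof.* By (G1), all matchings of T into B are rooted, so their images are tops. By (G2), all images contain every z_i. By Lemma 6, each z_i has a fixed preimage x_i. Let ω_i be the part of the code of T that belongs to the nodes x with x_{i−1} < x ≤ x_i. Every matching sends exactly these nodes into R_i. For i ∈ I, put α_i = η_i(ω_i) if ω_i ∈ O′_i, and α_i = 1 otherwise.

Suppose that T matches a test B[τ], and let i be one of its coordinates. The image of the matching is a top of B[i:τ_i]. By (G3), it contains every node of U(i,τ_i). Therefore ω_i = τ_i. It follows that T matches at most one test of each constraint, and that it matches one only if α satisfies that constraint. □

### 3.5 Handling All Impurity Functions

Put Q = 4m₁ + 1 and W = Qm₀ + m₁ + 1. Let E be the tree that consists of the root of B alone. The collection is shown in Table 1.

**Table 1.** The collection produced by the reduction

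| Document | Positive copies | Negative copies |
|---|---|---|
| each test | 1 | 0 |
| each guard | 0 | Q |
| B | W | 0 |
| E | W | 2W |

**Lemma 8.** *For every impurity function, each admissible pattern has a smaller objective value than each inadmissible pattern. Among admissible patterns, the value strictly decreases with the number of matched tests.*

*Proof.* By concavity, ψ(θ) ≥ 2·min(θ, 1−θ), and ψ is nondecreasing on [0,1/2]. Also, ψ(θ)/θ is nonincreasing and ψ(θ)/(1−θ) is nondecreasing. For x, y > 0 and θ = x/(x+y) we have g(x,y) = xψ(θ)/θ = yψ(θ)/(1−θ). These facts give:

- (i) g is nondecreasing in each argument, and 2·min(x,y) ≤ g(x,y) ≤ x + y.
- (ii) If 0 < x ≤ y and j ≥ 0, then g(x,y+j) ≤ g(x,y) + j.
- (iii) If 0 < x < x′ ≤ y, then g(x,y) < g(x′,y) ≤ (x′/x)·g(x,y).

Let Y = 2W + Qm₀ < 3W be the number of negative documents. Suppose first that T matches B but not E. If it matches s tests and j copies of guards, then j < W and

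Obj(T) = g(W+s, j) + g(W+m₁−s, Y−j).

An admissible pattern has at least two nodes, so it falls under this case with j = 0. Its value is g(W+m₁−s, Y). By (iii), this strictly decreases with s. By (i) and (iii), it is at most g(W,Y) + 4m₁. By (i), it is also at most W + m₁ + Y = 4W − 1.

An inadmissible pattern in this case has j ≥ Q. By (i) and (ii),

Obj(T) ≥ 2j + g(W, Y−j) ≥ g(W,Y) + j > g(W,Y) + 4m₁.

In the remaining cases, T either matches both E and B, or matches no document. One side of the split then contains at least 2W positive and 2W negative documents. Hence Obj(T) ≥ 4W by (i). □

*Proof of Theorem 1.* Apply Lemma 1. If r = 0, put v = 0. Otherwise apply Lemmas 3 and 4, and put v = |I|. In both cases v + 1 ≥ (1−5/a)(r+1). Therefore

b(v+1) ≥ (a−2)(a−5)(r+1) ≥ (1−7/a)(a²+3)(r+1) ≥ (1−ε)·log_n P.

Also d^v ≤ K^r ≤ P. This proves (1). If v = 0, nothing more is required.

The table consists of B, the nodes z_i, the sets U(i,ω), the set I and the maps η_i. Its size is n^{O(1)}. It can be computed in time (nP)^{O(1)} as follows.

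- Every set of words counted in Lemma 1 has at most P members, because a fixed prefix turns its words into codes of distinct patterns of size at most k. Such a set can be listed by rightmost expansion.
- Lemma 3 processes K^r ≤ P patterns, each in polynomial time.
- In Lemma 4, each of the 2^r ≤ P sets I can be tested for freeness by pruning the prefix tree of 𝓕 from the bottom up. The maps η_i are found by the method of conditional expectations.

The collection has total size O(n·m₀·(m₁+1)) = (mn^w)^{O(1)}. By Lemmas 5 and 8, an optimal pattern is admissible and matches at least as many tests as the optimum of the CSP. Lemma 7 turns it into an optimal assignment. All exponents depend only on ε. □

## 4 Theoretical Analysis

In this section 𝒟 is any hereditary class and ψ is any impurity function.

### 4.1 The Optimal Exponent

We use Schuler's width reduction [18], which was applied to Max-SAT in [17]. The following simple form is enough.

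**Lemma 9.** *Max-SAT with ν variables and m clauses reduces to at most (m+1)^{ν/w} instances with at most ν variables and at most m clauses, all of width at most w. The reduction takes polynomial time per instance.*

*Proof.* We may assume that no clause contains a variable twice. While some clause has more than w literals, let C be its first w literals and branch in two ways. In the first branch, replace the clause by C. In the second, set all literals of C to false, simplify, and record the number of clauses that become true.

Neither branch increases the value of an assignment. An optimal assignment keeps its value if it follows the first branch exactly when it satisfies C. So the optimum is the best value found at a leaf.

A path takes the second branch at most ν/w times. Each time, it has taken the first branch fewer than m times before. The sequence of these counts determines the leaf. Hence there are at most Σ_{j≤ν/w} m^j ≤ (m+1)^{ν/w} leaves. □

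**Theorem 2.** *Assume the robust form of Hypothesis A. Suppose that an algorithm solves OPT(𝒟, ψ) in time t(n,k)·N^c, where t ≥ 1 and c is a constant. Then for every 0 < ε < 1 there is c′ such that*

t(n,k) ≥ p(n,k)^{1−ε} / n^{c′ log log n}

*for all n ≥ 4 and 1 ≤ k ≤ n.*

*Proof.* Suppose not. Then there is a sequence of pairs (n,k) along which P = p(n,k) satisfies

t(n,k) ≤ P^{1−ε} and log P / (log n · log log n) → ∞.

For each pair, take D ∈ 𝒟 with |D| ≤ n and P_k(D) = P. Put γ = ε/4. Apply Theorem 1 with γ in place of ε, and with the power of two n̂ ∈ [n,2n) in place of n. Each CSP variable can hold b·log n̂ bits, so together they hold ν = vb·log n̂ bits. By (1), far enough along the sequence,

(1−2γ)·log P ≤ ν ≤ log P.

In particular ν/(log n · log log n) → ∞, which implies log n · log ν = o(ν).

Fix any e, and take a formula with ν variables and m ≤ ν^e clauses. Apply Lemma 9 with w = ⌈log(m+1)/γ⌉ = O(log ν). This gives at most 2^{γν} formulas. After grouping the Boolean variables, each is a CSP of arity at most w. Theorem 1 converts it into a collection of size

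(mn̂^w)^{O(1)} = 2^{O(log n · log ν)} = 2^{o(ν)}.

All its documents lie in 𝒟 and have at most n nodes. Since 1−4γ ≤ (1−2γ)², the assumed algorithm solves it in time

P^{1−4γ}·2^{o(ν)} ≤ 2^{(1−2γ)ν+o(ν)}.

The total time is 2^{(1−γ)ν+o(ν)}. The advice consists of k and the table, and has n^{O(1)} = 2^{o(ν)} bits. This works for infinitely many ν, and γ does not depend on e. The robust form of Hypothesis A therefore fails with δ = γ/2. □

Thus, whenever log p(n,k) grows faster than log n · log log n, the best possible factor in front of a polynomial in N is p(n,k)^{1−o(1)}. When suitable trees can be constructed, the ordinary hypothesis is enough.

**Theorem 3.** *Suppose that a tree D_j and a bound k_j ≤ |D_j| can be computed from j in time 2^{O(j)}. Suppose also that P_j = P_{k_j}(D_j) is 2^{Θ(j)} and that log|D_j| = o(j/log j). Under Hypothesis A, there are no ε > 0 and c for which an algorithm finds optimal patterns of size at most k_j, on collections of subtrees of D_j, in time O(P_j^{1−ε}N^c).*

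*Proof.* Suppose that such an algorithm exists, with ε < 1, and define γ and ν from D_j as in the preceding proof. Given a formula with ν* variables, put j = ⌊λν*⌋. Choose the constant λ > 0 so small that ν ≤ ν* and that D_j and its table can be computed in time O(2^{ν*/2}). This choice does not depend on the number of clauses.

Try all values of ν* − ν variables. Since ν = Θ(ν*), each remaining formula has polynomially many clauses in ν, and log|D_j| · log ν = o(ν). Solve each as before. The total time is O(2^{ν*/2}) + 2^{ν*−γν+o(ν*)}, which contradicts Hypothesis A. □

### 4.2 The Case of Bounded Pattern Size

**Theorem 4.** *Assume Hypothesis B. Then OPT(𝒟, ψ) can be solved in time f(k)·N^{O(1)} for some function f if and only if p(n,k) ≤ f′(k)·n^{O(1)} for some function f′.*

*Proof.* Sufficiency follows from Proposition 1. For necessity, suppose that the algorithm exists but the bound on p fails. Let b be the constant of Theorem 1 for ε = 1/2. Fix a clique size v ≥ 2 and put r₀ = 4b(v+1). Since the bound fails, there is k such that p(n,k) ≥ n^{4(r₀+1)} for infinitely many n.

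We first obtain suitable trees at every scale. Given q ≥ max(k,2), take such an n ≥ q and a tree that attains p(n,k). Lemma 1 with K = n gives r ≥ r₀. Keep q words in each of O₁,…,O_{r₀}, and one walk for each word. The union of these walks is a union of tops of D_u, and hence is a tree D′ ∈ 𝒟. It has at most kq ≤ q² nodes, and P_k(D′) ≥ q^{r₀}.

Apply Theorem 1 to D′, with q² as the bound on its size. We obtain v′ variables over a domain of size q^{2b}, where q^{2b(v′+1)} ≥ q^{r₀/2}. Hence v′ ≥ v.

The existence of a v-clique in a q-vertex graph is expressed by one binary constraint for each pair among v variables. It can therefore be decided, with the table as advice, in time f(k)·(vq)^{O(1)}. Here k depends only on v, and the exponent does not depend on v. Converting this algorithm into circuits contradicts Hypothesis B. □

### 4.3 The Case of Unbounded Pattern Size

**Theorem 5.** *Assume the robust form of Hypothesis B. Then OPT(𝒟, ψ) with no size bound can be solved in polynomial time if and only if p(n,n) ≤ n^{O(1)}.*

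*Proof.* Sufficiency again follows from Proposition 1. Suppose that p(n,n) is not polynomially bounded, and let b be as above. For every v, we have p(n,n) ≥ n^{2b(v+1)} for infinitely many n. For each such n, Theorem 1 with ε = 1/2 provides at least v variables over a domain of size at least n. A polynomial-time algorithm would then give circuits of size (vn)^{O(1)} for v-cliques in n-vertex graphs, with an exponent independent of v. This contradicts the assumption. □

Heredity cannot be dropped. Complete binary trees with one label have exponentially many patterns. But each of them matches all larger ones, so with no size bound it suffices to try the documents themselves as patterns.

### 4.4 Applications

The results reduce the search for optimal running times to counting. We give two examples.

**Corollary 1.** *Assume Hypothesis A. In each case below, and for every impurity function, the stated time is achievable and its base cannot be replaced by a smaller constant.*

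1. *For documents of depth at most h ≥ 2 over σ labels, where (h,σ) ≠ (2,1), the time is (4σ·cos²(π/(h+1)))^k·N^{O(1)}.*
2. *For documents of depth at most two over two labels, with no size bound, the time is ((1+√5)/2)^n·N^{O(1)}.*

*Proof.* (1) There are Θ((4cos²(π/(h+1)))^j) unlabeled ordered trees with j nodes and depth at most h [5]. Each has σ^j labelings. Let D_j be the complete tree of depth h in which the children of every internal node carry the labels 1,…,σ, repeated j times. It has polynomial size. Every j-node tree of depth at most h with the same root label matches it. Apply Proposition 1, and Theorem 3 with k_j = j.

(2) The patterns of such a document correspond to the subsequences of its string of leaves, apart from at most two one-node patterns. The largest number of distinct subsequences of a binary string of length j is Θ(((1+√5)/2)^j), and the alternating string attains it [8]. Apply Proposition 1, and Theorem 3 with these strings. □

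The same construction applies to frequent pattern mining.

**Corollary 2.** *Theorems 2–5 also hold, under the same hypotheses, for counting the patterns of size at most k that match at least a given positive number of documents.*

*Proof.* Enumeration gives the same upper bound. The lower bounds use only the optimum value of the CSP. Take one copy of each guard and m₀+1 copies of each test. For s ≥ 1, a pattern matches exactly s(m₀+1) documents if and only if it is admissible and matches exactly s tests. The counts for two consecutive thresholds reveal whether such a pattern exists. By Lemmas 5 and 7, the optimum is the largest such s, or zero if there is none. □

## 5 Conclusion

We showed that the subtrees of any labeled ordered tree encode constraint satisfaction problems with almost as many assignments as the tree has patterns. Under the stated hypotheses, the pattern count therefore determines the exponent of exact optimized pattern discovery on every hereditary class, up to a factor n^{O(log log n)} in the running time. It also determines which hereditary classes are tractable. On each tractable class, rightmost expansion is already a polynomial-time or fixed-parameter algorithm.

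Three questions remain. The first is whether the factor n^{O(log log n)} in Theorem 2 can be made polynomial. The second is which quantity governs the problem when a constant additive error is allowed in the average impurity, since our reduction concerns exact optima. The third is whether the results extend to unordered trees, where the proofs of Lemmas 2 and 6 no longer apply.

## References

1. K. Abe, S. Kawasoe, T. Asai, H. Arimura, and S. Arikawa. Optimized substructure discovery for semi-structured data. DOI-TR 206, Department of Informatics, Kyushu University, 2002.
2. J. Alman, B. Li, N. Pant, K. Pratt, and R. Williams. Finding hypercliques faster than brute force. arXiv:2611.05082, 2026.
3. T. Asai, K. Abe, S. Kawasoe, H. Arimura, H. Sakamoto, and S. Arikawa. Efficient substructure discovery from large semi-structured data. In *Proc. SDM*, 2002.
4. A. Borodin, A. Razborov, and R. Smolensky. On lower bounds for read-k-times branching programs. *Computational Complexity*, 3:1–18, 1993.
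5. N. G. de Bruijn, D. E. Knuth, and S. O. Rice. The average height of planted plane trees. In *Graph Theory and Computing*, 15–22, Academic Press, 1972.
6. M. Cygan, H. Dell, D. Lokshtanov, D. Marx, J. Nederlof, Y. Okamoto, R. Paturi, S. Saurabh, and M. Wahlström. On problems as hard as CNF-SAT. *ACM Transactions on Algorithms*, 12(3), 2016.
7. V. Feldman. Optimal hardness results for maximizing agreements with monomials. In *Proc. CCC*, 2006.
8. A. Flaxman, A. W. Harrow, and G. B. Sorkin. Strings with maximally many distinct subsequences and substrings. *Electronic Journal of Combinatorics*, 11, R8, 2004.
9. M. Grohe. The complexity of homomorphism and constraint satisfaction problems seen from the other side. *Journal of the ACM*, 54(1), 2007.
10. K. Komoto, K. Kurita, and H. Ono. The complexity of maximal and closed frequent tree mining on bounded height trees. arXiv:2602.03436, 2026.
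11. D. Marx. Can you beat treewidth? *Theory of Computing*, 6:85–112, 2010.
12. MIT Hardness Group, J. Brunner, E. D. Demaine, F. Frei, T. Gomez, M. Hecher, J. Li, and J. Lynch. ETH is dead, long live SH. arXiv:2611.02650, 2026.
13. S. Morishita and J. Sese. Traversing itemset lattices with statistical metric pruning. In *Proc. PODS*, 226–236, 2000.
14. S. Neumann and P. Miettinen. Reductions for frequency-based data mining problems. arXiv:1709.00900, 2017.
15. A. Pajor. *Sous-espaces ℓ₁ⁿ des espaces de Banach*. Hermann, 1985.
16. M. Pătraşcu and R. Williams. On the possibility of faster SAT algorithms. In *Proc. SODA*, 2010.
17. T. Sakai, K. Seto, and S. Tamaki. Solving sparse instances of Max SAT via width reduction and greedy restriction. *Theory of Computing Systems*, 57(2), 2015.
18. R. Schuler. An algorithm for the satisfiability problem of formulas in conjunctive normal form. *Journal of Algorithms*, 54(1):40–44, 2005.
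19. D. D. Sleator and R. E. Tarjan. A data structure for dynamic trees. *Journal of Computer and System Sciences*, 26(3):362–391, 1983.
20. M. J. Zaki. Efficiently mining frequent trees in a forest. In *Proc. KDD*, 2002.
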